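# THE MESH LIMIT OF LIFTED BILEVEL OBSTACLE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hatz, Leyffer, Schlöder, and Bock regularize a bilevel program by shifting its lower-level inequalities by new variables $w$ and adding a penalty $\rho\|w\|_q^q$ with $q=1$ or $q=2$. We determine what this lifting converges to under mesh refinement when the lower level is a finite-difference obstacle problem for the Laplacian. The domain is convex and of dimension $d\ge2$, and the obstacle occupies a compact convex subset. For every $q\ge1$ and every scaling of $\rho$ we compute the $\Gamma$-limit. Complementarity is governed by the limiting ratio $\kappa$ of $\rho$ to the capacity of one grid node. It is lost if $\kappa=0$ and enforced if $\kappa=\infty$. In between, the quadratic lifting turns into the classical complementarity penalty with weight $4\kappa$, and the $\ell_1$-lifting turns into an additional load priced by its mass. For uniformly regular free boundaries, the limit penalty is exact for all $L^1$-Lipschitz objectives if and only if $q\le3/2$.

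**Key words.** bilevel optimization, lifting, complementarity constraints, obstacle problem, exact penalty, $\Gamma$-convergence, capacity.

**AMS subject classifications.** 90C33, 49J40, 49J45, 49M25

## 1. Introduction

We consider bilevel programs whose lower level is a discretized obstacle problem,

$$
\begin{array}{lll}
\underset{x\in X}{\text{minimize}} & F(x,y)&\\
\text{subject to} & \underset{y}{\text{minimize}} & \tfrac12y^TA_hy-f_{x,h}^Ty\\
&\text{subject to}& y(a)\ge\psi_x(a),\quad a\in K_h .
\end{array}\tag{1.1}
$$

Here $\Omega\subset\mathbb R^d$, $d\ge2$, is bounded, open, and convex, and $K\subset\Omega$ is compact and convex with nonempty interior. The grids are $\Omega_h=\Omega\cap h\mathbb Z^d$ and $K_h=K\cap h\mathbb Z^d$. The vector $y$ vanishes outside $\Omega_h$ and is identified with a function on $\Omega$ that is constant on the cells $Q_a=a+[-h/2,h/2)^d$. The matrix and the load are

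$$
(A_hy)(a)=h^{d-2}\sum_{|b-a|=h}\big(y(a)-y(b)\big),\qquad f_{x,h}(a)=\int_{Q_a\cap\Omega}f_x\,dt .
$$

Throughout, $X$ is a nonempty compact metric space, $x\mapsto f_x\in L^\infty(\Omega)$ is weak\* continuous, and $x\mapsto\psi_x\in C(K)$ is continuous. The objective $F:X\times L^r(\Omega)\to[0,\infty)$ is lower semicontinuous, and continuous in $y$, for some $1\le r<d/(d-2)$ (any finite $r\ge1$ if $d=2$). For $d\le3$ this includes quadratic tracking with box-constrained controls.

The lifting of Hatz, Leyffer, Schlöder, and Bock [8] replaces (1.1) by the mathematical program with complementarity constraints (MPCC)

$$
\begin{array}{ll}
\underset{x,y,z,w}{\text{minimize}} & F(x,y)+\rho\sum_{a\in K_h}|w(a)|^q\\
\text{subject to} & A_hy=f_{x,h}+z,\\
&0\le z\ \perp\ y-\psi_x-w\ge0\quad\text{on }K_h ,
\end{array}\tag{1.2}
$$

where $\rho>0$ and $z=0$ outside $K_h$. We denote its optimal value by $V_h(\rho)$. By [8, Theorem 2.1], problem (1.2) satisfies the MPCC linear independence constraint qualification (MPCC-LICQ) everywhere. That paper proposes the smooth but inexact choice $q=2$ and the exact choice $q=1$, the latter with the extra constraint $w\ge0$. We allow every $q\ge1$ and call the problem *one-sided* if $w\ge0$ is imposed.

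The analysis in [8] concerns a problem of fixed size. Its experiments, which use a variant of the lifting for general MPCCs, include membrane problems on several meshes, and the reported penalty parameters vary considerably with the mesh. This raises a question: *how must $\rho$ scale with $h$, and which problem does the lifting solve as $h\to0$?*

The answer involves the capacity of one node, which is asymptotically $1/\gamma_h$ with

$$
\gamma_h=\frac1{2\pi}\log\frac1h\quad(d=2),\qquad \gamma_h=g_d\,h^{2-d}\quad(d\ge3).
$$

Here $2d\,g_d$ is the expected number of visits of simple random walk on $\mathbb Z^d$ to its starting point. We prove that if $\rho\gamma_h\to\kappa\in(0,\infty)$, then (1.2) converges to

$$
\begin{array}{ll}
\underset{x,y,\mu}{\text{minimize}} & F(x,y)+c_q\kappa\displaystyle\int_{\{y>\psi_x\}}(y-\psi_x)^{q-1}\,d\mu\\
\text{subject to} & -\Delta y=f_x+\mu,\quad y|_{\partial\Omega}=0,\quad\mu\ge0,\quad y\ge\psi_x\text{ on }K,
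\end{array}\tag{1.3}
$$

where $\mu$ is a measure on $K$, $c_q=q^q/(q-1)^{q-1}$, and $c_1=1$. The penalty in (1.2) does not contain the multiplier, yet its limit is a product of slack and multiplier. For $q=2$ it is the complementarity penalty of [2, 13], which [8] discusses as a different approach.

Penalty methods designed for obstacle constraints in function space are studied, for example, in [9]. The obstacle itself serves as a control in [1, 10], with an $H^1$ cost. That many small obstacles act through their capacity goes back to Carbone and Colombini [5] and Cioranescu and Murat [6], and our upper bound adapts their periodic construction. Harder and Wachsmuth [7] use that construction to study normal cones of complementarity sets. Closest to our question are Strömqvist [15], who controls an obstacle on a prescribed periodic array of holes, and Buttazzo, Santambrogio, and Varchon [4], who optimize the positions of small Dirichlet regions. In (1.2) the number, positions, and heights of the raised nodes are all free, and only the heights are charged. Our lower bound uses the truncation of kernels from classical potential theory [11]. We are not aware of an earlier derivation of (1.3).

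Section 2 computes the limit for all scalings of $\rho$. Section 3 draws the consequences for the two penalties of [8], and Section 4 decides when the limit penalty is exact.

## 2. Lifting under Mesh Refinement

We first collect the required facts on Green functions. The letters $c,C$ denote positive constants independent of $h$, and $h$ is always sufficiently small. Let $G_h=A_h^{-1}$, and let $G$ be the Dirichlet Green function of $-\Delta$ on $\Omega$, with $G(t,t)=\infty$. Put $k(\xi)=\xi^{2-d}$ for $d\ge3$ and $k(\xi)=1+\log^+(1/\xi)$ for $d=2$.

**Lemma 2.1.** *The following statements hold uniformly in the nodes as $h\to0$. They also hold with any compact subset of $\Omega$ in place of $K$.*

(a) *$G_h(a,a)/\gamma_h\to1$ for $a\in K_h$.*

(b) *$0\le G_h(a,b)\le Ck(|a-b|+h)$ on $\Omega_h\times K_h$. For each $\delta>0$, $G_h-G\to0$ on the part where $|a-b|\ge\delta$.*

(c) *For each $M$, $\min\{G_h,M\}-\min\{G,M\}\to0$ on $K_h\times K_h$. In particular, $G_h\ge c$ there.*

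(d) *$\|G_h(\cdot,b)-G(\cdot,b)\|_{L^r(\Omega)}\to0$ for $b\in K_h$.*

*Proof.* Let $\Phi$ be the fundamental solution of $-\Delta$. By [12, Theorems 4.3.1 and 4.4.4], the difference operator $A_h$ has a fundamental solution on $h\mathbb Z^d$ with

$$
\Phi_h(0)=\gamma_h+O(1),\qquad \Phi_h(a)=\Phi(a)+O(h^2|a|^{-d})\quad(a\ne0).
$$

For $d\ge3$ we also have $\Phi_h(a)=h^{2-d}\Phi_1(a/h)>0$. Thus $|\Phi_h(a)|\le Ck(|a|+h)$ on bounded sets, and $\Phi_h(a)\to\infty$ as $|a|+h\to0$.

Write $G(t,b)=\Phi(t-b)-H(t,b)$ and $G_h(a,b)=\Phi_h(a-b)-H_h(a,b)$. The function $H$ is continuous on $\overline\Omega\times K$. Fix $o\in\Omega$. By convexity, $H^\varepsilon(t,b)=H(o+(1-\varepsilon)(t-o),b)$ is harmonic near $\overline\Omega$, with derivatives bounded uniformly in $b$. Hence $h^{-d}A_hH^\varepsilon=O(h^2)$, whereas $H_h(\cdot,b)$ is discrete harmonic. The discrete maximum principle with a quadratic barrier gives

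$$
\limsup_{h\to0}\max|H_h-H^\varepsilon|\le\max_{\partial\Omega\times K}|H-H^\varepsilon| .
$$

Letting $\varepsilon\to0$ shows that $H_h-H\to0$ uniformly. This proves (a)–(c). Statement (d) follows from (b), since $k(|t|)^r$ is locally integrable. □

The maximum principle also gives the usual *least element property*: the lower-level solution $y$ is the smallest vector $\tilde y$ that satisfies $A_h\tilde y\ge f_{x,h}$ and the obstacle constraints. Indeed, the multiplier vanishes where $y>\tilde y$, so $y-\tilde y$ is discrete subharmonic there.

### 2.1. An Example without Contact

Let $X$ be a point, $f=0$, and $\psi=-1$. Choose $\chi\in C_c^\infty(\Omega)$ with $\chi=1$ on $K$, and put

$$
F(y)=\Big(1+\int_\Omega y\,\Delta\chi\,dt\Big)^2 .\tag{2.1}
$$

The solution of (1.1) is $y=0$, with value $1$. No obstacle constraint is active, so the multiplier criterion of [8, Proposition 2.1] places no restriction on $\rho>0$.

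Now lift with $q=2$. At feasible points, $F=(1-\sum_ap_az(a))^2$, where $p_a=-\int G_h(\cdot,a)\Delta\chi\to1$ uniformly by Lemma 2.1(d). If $z(a)>0$, then

$$
w(a)^2\ge\big(1+G_h(a,a)z(a)\big)^2\ge4G_h(a,a)z(a).
$$

Thus $w=0$ is globally optimal if $2\rho G_h(a,a)\ge p_a$ for all $a$. On the other hand, raising one node to $w(a)=2$ gives the value $(1-p_a/G_h(a,a))^2+4\rho$. The threshold for global optimality of $w=0$ is therefore $(1+o(1))/(2\gamma_h)$.

For general $q$, the role of the inequality above is played by

$$
(u+\tau)^q\ge c_q\,u^{q-1}\tau\qquad(u,\tau>0).\tag{2.2}
$$

For $q>1$, equality holds at $\tau=u/(q-1)$.

### 2.2. Limits of Multipliers

Let $\mathcal M$ be the set of finite nonnegative Borel measures on $K$ with the weak\* topology, which is metrizable on $\mathcal M$. We identify $z$ with $\sum_az(a)\delta_a$. The *state* and the *slack* of $(x,\mu)\in X\times\mathcal M$ are

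$$
y=Gf_x+G\mu,\qquad s=(y-\psi_x)|_K,\qquad\text{where }G\mu(t)=\int G(t,b)\,d\mu(b).
$$

They are defined at every point and may take the value $+\infty$. Replacing $G$ by $\min\{G,M\}$ in the term $G\mu$ gives continuous functions $s^M\uparrow s$. In particular, $s$ is lower semicontinuous.

We use three classical facts [11].

- The potential $G\mu$ is superharmonic, and at each point it is the limit of its averages over small balls.
- If the restriction of $G\mu$ to $\operatorname{supp}\mu$ is finite and continuous, then $G\mu$ is continuous on $\Omega$ (continuity principle).
- If $\int G\lambda\,d\lambda$ and $\int G\lambda'\,d\lambda'$ are finite, then $G\lambda,G\lambda'\in H_0^1(\Omega)$ and $\int G(\lambda-\lambda')\,d(\lambda-\lambda')=\|\nabla G(\lambda-\lambda')\|_{L^2}^2$ (energy identity).

If $s\ge0$ almost everywhere on $K$, then $s\ge0$ everywhere on $K$. To see this, note that every point with $G\mu(t)<\infty$ is a Lebesgue point of $G\mu$, by the first fact and lower semicontinuity, and that $K$ has positive density at each of its points.

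**Lemma 2.2.** *Let $x_h\to x$ and $z_h\to\mu$ in $\mathcal M$. Put $y_h=G_h(f_{x_h,h}+z_h)$ and $s_h=y_h-\psi_{x_h}$. Then $y_h\to y$ in $L^r(\Omega)$ and $s_h\ge-C$. For each $M$ and $\eta\in(0,1)$, and all small $h$,*

$$
s_h(a)\ge s^M(a)-\eta+(1-\eta)\gamma_hz_h(a)\qquad(a\in K_h).\tag{2.3}
$$

*Proof.* The map $b\mapsto G(\cdot,b)$ is continuous into $L^r$. Hence Lemma 2.1(d) gives $G_hz_h\to G\mu$ in $L^r$. By symmetry of the kernels, it also gives $G_hf_{x_h,h}\to Gf_x$ uniformly on compact subsets of $\Omega$. These functions are uniformly bounded by a quadratic barrier, so they converge in $L^r$ as well. By Lemma 2.1(a),

$$
G_h(a,b)\ge\min\{G_h(a,b),M\}+(1-\eta)\gamma_h\mathbf 1_{\{a=b\}} .
$$

Sum against $z_h$ and use Lemma 2.1(c) and the continuity of $\min\{G,M\}$ to obtain (2.3). □

The next lemma describes the response of the unlifted lower level to an extra load.

**Lemma 2.3.** *For $x\in X$ and $\sigma\in\mathcal M$ there is exactly one $\lambda\in\mathcal M$, called the reaction to $\sigma$, such that the slack of $(x,\sigma+\lambda)$ satisfies $s\ge0$ and $\lambda(\{s>0\})=0$. If $\sigma_h\to\sigma$ in $\mathcal M$ are supported on $K_h$, and $\lambda_h$ is the lower-level multiplier in (1.1) for the load $f_{x,h}+\sigma_h$, then $\lambda_h\to\lambda$ and $G_h\lambda_h\le C$.*

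*Proof.* On $\operatorname{supp}\lambda_h$ we have $G_h\lambda_h\le\psi_x-G_hf_{x,h}\le C$. The maximum principle extends this bound to $\Omega_h$. Since $G_h\ge c$, the masses of $\lambda_h$ are bounded. Let $\lambda$ be a limit point. Lemma 2.2 gives $s\ge0$ almost everywhere, hence everywhere. If $s(t)>0$, then (2.3) gives $s_h>0$ on a fixed neighborhood of $t$, so $\lambda$ vanishes there.

It remains to prove uniqueness. Since $\{s>0\}$ is open in $K$, any reaction satisfies $s=0$ on its support. Both $G\sigma$ and $G\lambda$ are therefore bounded on that support, and $\lambda$ has finite energy. For two reactions,

$$
\|\nabla G(\lambda-\lambda')\|_{L^2}^2=\int(s-s')\,d(\lambda-\lambda')=-\int s'\,d\lambda-\int s\,d\lambda'\le0 .\qquad\square
$$

We write $y_{x,\sigma}$ for the state of $(x,\sigma+\lambda)$. For $\sigma=0$ we denote the state, slack, and reaction by $y_x$, $s_x$, and $\mu_x$. They solve the continuous obstacle problem, so the continuous bilevel program has the value

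$$
V^*=\inf_{x\in X}F(x,y_x).
$$

Passing to the limit in the least element property gives

$$
y_x\le y_{x,\sigma}\le y_x+G\sigma ,\tag{2.4}
$$

first almost everywhere and then, by averaging over balls, everywhere. Every $\mu$ with $s\ge0$ is the sum of $\sigma=\mu|_{\{s>0\}}$ and its reaction.

We measure the violations of feasibility and of complementarity by

$$
N_q(x,\mu)=\int_K(s^-)^q\,dt,\qquad E_q(x,\mu)=\int_{\{s>0\}}s^{q-1}\,d\mu ,
$$

where $s^\pm=\max\{\pm s,0\}$ and $E_1=\mu(\{s>0\})$. Both vanish if and only if $\mu=\mu_x$.

**Definition 2.1.** *A step measure is a finite sum $\sum_j\zeta_j\mathbf 1_{R_j}\,dt$ with $\zeta_j>0$ and pairwise disjoint closed axis-parallel cubes $R_j\subset K$.*

**Lemma 2.4.** *Fix $x$. Every $\mu\in\mathcal M$ is a limit of step measures $\mu_i$. If $\mu\ne0$ and $s\ge0$, their slacks can be chosen positive on $K$. If in addition $q>1$ and $E_q(x,\mu)<\infty$, we can also achieve $\limsup_iE_q(x,\mu_i)\le E_q(x,\mu)$.*

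*Proof.* Contract $\mu$ slightly toward an interior point of $K$, mollify it within $K$, and approximate the resulting density boundedly in $L^1$ by step densities. This proves the first claim. If $G\mu$ is continuous, each operation changes the potential by an arbitrarily small amount, uniformly on $K$. For the first two operations this follows from $G=\Phi-H$, the scaling and translation properties of $\Phi$, and the continuity of $H$. For the third it follows from the local integrability of $\Phi$.

Now let $\mu\ne0$ and $s\ge0$, and let $\mu_i\to\mu$ be any sequence in $\mathcal M$. Its slacks satisfy $s_i\ge s^M-o(1)$ uniformly, and $(s^M)^-\to0$ uniformly by Dini's theorem. Hence $\liminf_i\min_Ks_i\ge0$. Since $G\mu_i\ge c\mu_i(K)$ on $K$, there are positive $\varepsilon_i\to0$ such that

$$
(1+\varepsilon_i)\mu_i\ \text{ has positive slack on }K.\tag{2.5}
$$

This proves the second claim. It also proves the third when $G\mu$ is continuous, because then the slacks converge uniformly.

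In general, $E_q<\infty$ with $q>1$ implies that $G\mu$ is finite $\mu$-almost everywhere. By Lusin's theorem there are compact sets $K_i$ with $\mu(K\setminus K_i)\to0$ to which $G\mu$ restricts as a finite continuous function. Put $\mu_i=\mu|_{K_i}$. On $K_i$, the function $G\mu_i=G\mu-G(\mu-\mu_i)$ is both lower and upper semicontinuous. By the continuity principle it is continuous on $\Omega$. The measures (2.5) have slack at most $(1+\varepsilon_i)s+C\varepsilon_i$, so dominated convergence gives

$$
\limsup_iE_q\big(x,(1+\varepsilon_i)\mu_i\big)\le E_q(x,\mu).
$$

Apply the continuous case to each of them and take a diagonal sequence. □

### 2.3. The Limit Problem

Let $h\to0$ along a sequence, and suppose that

$$
\rho_hh^{-d}\to\theta\in[0,\infty],\qquad\rho_h\gamma_h\to\kappa\in[0,\infty].
$$

This can always be arranged by passing to a subsequence. For the one-sided problem, put $\theta=\infty$ regardless of $\rho_h$. Since $\gamma_hh^d\to0$, a positive $\kappa$ forces $\theta=\infty$. With the convention $0\cdot\infty=0$, define

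$$
J(x,\mu)=F(x,y)+\theta N_q(x,\mu)+c_q\kappa E_q(x,\mu).\tag{2.6}
$$

For $0<\kappa<\infty$, minimizing $J$ is problem (1.3).

**Theorem 2.1.** *Let $q\ge1$. Under the assumptions of Section 1, the lifted problems (1.2) $\Gamma$-converge to $J$ in the following sense.*

(i) *Along feasible points with $(x_h,z_h)\to(x,\mu)$, the lower limit of the objective is at least $J(x,\mu)$.*

(ii) *If $J(x,\mu)<\infty$, there are feasible points with $x_h=x$ and $z_h\to\mu$ whose objective values tend to $J(x,\mu)$.*

(iii) *Suppose that $\kappa>0$, or that $\inf_xF(x,y)\to\infty$ as $\|y\|_{L^r}\to\infty$. Then $V_h(\rho_h)\to\min J$. Every sequence of global minimizers of (1.2) has a subsequence along which $(x_h,z_h)$ converges to a minimizer of $J$ and $y_h$ converges in $L^r$ to its state.*

*Proof of (i).* Feasibility gives $w_h\le s_h$, with equality where $z_h>0$. Therefore

$$
\sum_a|w_h(a)|^q\ge\sum_a\big(s_h(a)^-\big)^q+\sum_{z_h(a)>0}\big(s_h(a)^+\big)^q .\tag{2.7}
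$$

Since $s_h\ge-C$ and $y_h\to y$ in $L^1$,

$$
h^d\sum_a\big(s_h(a)^-\big)^q\to N_q(x,\mu).\tag{2.8}
$$

In the one-sided problem, $s_h\ge0$ and this limit is zero.

Put $u=s^M-\eta$. At nodes where $z_h$ and $u$ are positive, (2.2) and (2.3) give

$$
s_h(a)^q\ge(1-\eta)\,c_q\gamma_h\,u(a)^{q-1}z_h(a).
$$

The function $\mathbf 1_{\{u>0\}}u^{q-1}$ is nonnegative and lower semicontinuous. Hence

$$
\liminf_{h\to0}\frac1{\gamma_h}\sum_{z_h(a)>0}\big(s_h(a)^+\big)^q\ge(1-\eta)\,c_q\int_{\{u>0\}}u^{q-1}\,d\mu .
$$

As $M\uparrow\infty$ and $\eta\downarrow0$, the right side increases to $c_qE_q(x,\mu)$. Multiply (2.7) by $\rho_h$ and use the lower semicontinuity of $F$.

*Proof of (ii).* Fix $x$. Let $\bar J(\mu)$ be the infimum, over feasible sequences with $x_h=x$ and $z_h\to\mu$, of the upper limit of the objective. By the usual diagonal argument [3], $\bar J$ is lower semicontinuous and the infimum is attained when it is finite. In view of (i), it suffices to prove $\bar J(\mu)\le J(x,\mu)$. The term $F$ converges along every such sequence by Lemma 2.2. We distinguish three cases.

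*Case 1: $\mu=\mu_x$.* Take $w_h=0$ and apply Lemma 2.3. This covers $\kappa=\infty$. It also covers $\mu=0$ when $\theta=\infty$.

*Case 2: $q=1$ and $0<\kappa<\infty$.* Here $s\ge0$. Put $\sigma=\mu|_{\{s>0\}}$. There are measures $\sigma_h\to\sigma$ with supports $S_h\subset K_h$ such that

$$
\frac{\#S_h}{\gamma_h}\to0,\qquad\frac1{\gamma_h}\sum_{a\in S_h}(G_h\sigma_h)(a)\to\sigma(K).
$$

For a finitely supported measure, move each atom to a nearest node and use Lemma 2.1(a) and (b). The general case follows by a diagonal argument.

Let $\lambda_h$ be as in Lemma 2.3 and put $z_h=\sigma_h+\lambda_h$, so that $z_h\to\mu$. Set $w_h=s_h$ on $S_h$ and $w_h=0$ elsewhere. This point is feasible, $w_h\ge0$, and

$$
\rho_h\sum_aw_h(a)\le\rho_h\Big(C\,\#S_h+\sum_{a\in S_h}(G_h\sigma_h)(a)\Big)\to\kappa\sigma(K)=\kappa E_1(x,\mu).
$$

*Case 3: $\kappa=0$, or $q>1$ and $0<\kappa<\infty$.* Both $F$ and $N_q$ are continuous in $\mu$. By Lemma 2.4 and the lower semicontinuity of $\bar J$, we may assume that $\mu=\sum_j\zeta_j\mathbf 1_{R_j}dt$ is a step measure, and that $s>0$ on $K$ if $\theta=\infty$.

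Choose numbers $\tau_j>0$, and let $\ell_j$ be the largest multiple of $h$ with $\zeta_j\ell_j^d\le\tau_j/\gamma_h$. Then $\ell_j\to0$ and $\ell_j/h\to\infty$. Call the points of $R_j\cap\ell_j\mathbb Z^d$ *pins*, and let $z_h$ assign to each of them the mass

$$
\zeta_j\ell_j^d=(\tau_j+o(1))/\gamma_h .
$$

Then $z_h\to\mu$. We claim that, uniformly over the pins $a\in R_j$,

$$
s_h(a)=s(a)+\tau_j+o(1).\tag{2.9}
$$

The pin $a$ itself contributes $\tau_j+o(1)$ to $(G_hz_h)(a)$. Let $\delta$ be smaller than the distances between the cubes. By Lemma 2.1(b), the other pins within distance $\delta$ contribute at most

$$
C\ell_j^d\sum_{n\in\mathbb Z^d,\ 0<|n|\le\delta/\ell_j}k(\ell_j|n|)\le C\int_{|t|\le2\delta}k(|t|)\,dt .
$$

The same bound holds for the corresponding part of $G\mu(a)$. After a continuous cutoff at scale $\delta$, the remaining part converges uniformly, again by Lemma 2.1(b). Letting $\delta\to0$ proves (2.9).

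Set $w_h=s_h$ at the pins and $w_h=-s_h^-$ elsewhere. The constraints of (1.2) hold, and (2.9) gives

$$
\rho_h\sum_{\text{pins }a}|w_h(a)|^q\to\kappa\sum_j\int_{R_j}\frac{|s+\tau_j|^q}{\tau_j}\,d\mu .\tag{2.10}
$$

If $\theta<\infty$, the other nodes contribute at most $\theta N_q+o(1)$ by (2.8). If $\theta=\infty$, then $s>0$, and (2.3) with Dini's theorem gives $s_h>0$. The other nodes then contribute nothing, and $w_h\ge0$.

For $\kappa=0$ we are done. For $\kappa>0$, replace each $R_j$ by a fine array of disjoint cubes that fills all but a small fraction of it. On each small cube take $\tau=s/(q-1)$, evaluated at its center. As the arrays are refined, the measures tend to $\mu$ and the slacks converge uniformly. By the equality case of (2.2), the right side of (2.10) tends to $c_q\kappa E_q(x,\mu)$. The lower semicontinuity of $\bar J$ completes the proof of (ii).

*Proof of (iii).* Minimizers of (1.2) exist, because the penalty is coercive in $w$ and $(y,z)$ depends continuously on $(x,w)$. Taking $w=0$ shows that $V_h(\rho_h)\le C$. By (i), (ii), and the compactness of $X$, it suffices to bound the masses $z_h(K)$ of minimizers. Lemma 2.1(a) and (c) give

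$$
s_h(a)\ge-C+c\,z_h(K)+\tfrac12\gamma_hz_h(a)\qquad(a\in K_h).\tag{2.11}
$$

If $F$ is coercive, then $y_h$ is bounded in $L^r$, and (2.11) bounds the mass. Let $\kappa>0$. Either $z_h(K)\le(C+1)/c$, or $s_h\ge1+\gamma_hz_h/2$ at all nodes. In the latter case the penalty is at least $\rho_h\gamma_hz_h(K)/2$, which again bounds the mass. □

**Remark 2.1.** The two lower-level conditions are enforced at different scales. The inequality $y\ge\psi_x$ requires $\rho\gg h^d$, and complementarity requires $\rho\gg1/\gamma_h$. The natural discretization of $\|w\|_{L^q}^q$ has $\rho$ proportional to $h^d$. It therefore loses complementarity entirely in the limit, however large the constant of proportionality.

### 2.4. The Example Revisited

In Example (2.1) we have $F=(1-m)^2$ with $m=\mu(K)$, and $s=1+G\mu$. Among measures of mass $m$, the least value of $\int G\mu\,d\mu$ is $m^2/\operatorname{cap}K$, where $\operatorname{cap}K$ is the capacity of $K$ relative to $\Omega$. For $0<\kappa<\infty$, Theorem 2.1 and minimization over $m\ge0$ give

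$$
\lim_{h\to0}V_h(\kappa/\gamma_h)=
\begin{cases}
1-\big((1-\kappa/2)^+\big)^2,&q=1,\\[1ex]
1-\dfrac{\big((1-2\kappa)^+\big)^2}{1+4\kappa/\operatorname{cap}K},&q=2.
\end{cases}
$$

The second formula recovers the threshold $\kappa=1/2$ of Section 2.1. The example also shows that the scale $1/\gamma_h$ is sharp.

**Corollary 2.1.** *Let $q\ge1$. We have $V_h(\rho_h)\to V^*$ for all data $(X,f,\psi,F)$ as in Section 1 if and only if $\rho_h\gamma_h\to\infty$.*

*Proof.* Sufficiency is Theorem 2.1 with $\kappa=\infty$. Suppose that $\rho_h\gamma_h\to\kappa<\infty$ along a subsequence. Multiply (2.1) by $L>c_q\kappa/2$, so that $V^*=L$. The uniform measure on $K$ with small mass $m$ has

$$
J=L(1-m)^2+c_q\kappa m\,(1+O(m))<L .
$$

Now apply Theorem 2.1(ii). □

## 3. The Quadratic and the $\ell_1$-Lifting

We now specialize to the penalties of [8]. Let $W_h(\beta)$ be the optimal value of the complementarity penalty problem

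$$
\begin{array}{ll}
\underset{x,y,z}{\text{minimize}} & F(x,y)+\beta\,z^T(y-\psi_x)\\
\text{subject to} & A_hy=f_{x,h}+z,\qquad z\ge0,\quad y\ge\psi_x\ \text{ on }K_h .
\end{array}\tag{3.1}
$$

On fine meshes, the quadratic lifting has the same optimal value as (3.1) up to a vanishing error, uniformly in the parameter.

**Corollary 3.1.** *Let $q=2$. For every $\kappa_0>0$,*

$$
\sup_{\rho\ge\kappa_0/\gamma_h}\big|V_h(\rho)-W_h(4\rho\gamma_h)\big|\to0\qquad(h\to0).
$$

*Proof.* By a subsequence argument and Theorem 2.1, it suffices to show that $W_h(\beta_h)\to\min J$ whenever $\beta_h\to4\kappa\in(0,\infty]$.

The unlifted solutions show that $W_h\le C$. By (2.11), $z^Ts_h\ge z(K)(c\,z(K)-C)$, so almost minimizers have bounded mass. Their slacks satisfy $s_h\ge(s^M-\eta)^+$ along a convergent subsequence. As in Theorem 2.1(i), this gives $\liminf W_h(\beta_h)\ge\min J$.

For the upper bound, let $(x,\mu)$ minimize $J$. If $\mu=\mu_x$, use the unlifted solutions. Otherwise $\kappa<\infty$, and Lemma 2.4 reduces the claim to step measures with positive slack. The pins of Case 3 with all $\tau_j=\tau$ are feasible for (3.1), and (2.9) gives $z_h^Ts_h\to E_2+\tau\mu(K)$. Let $\tau\to0$. □

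For $q=1$, the shift of the lower-level constraints becomes a shift of the lower-level objective.

**Corollary 3.2.** *Let $q=1$ and $\rho_h\gamma_h\to\kappa\in(0,\infty)$. Then*

$$
V_h(\rho_h)\to\min_{x\in X,\ \sigma\in\mathcal M}\ F(x,y_{x,\sigma})+\kappa\,\sigma(K).
$$

*Proof.* If $\mu$ is the sum of $\sigma$ and its reaction, then $E_1(x,\mu)\le\sigma(K)$. Every $\mu$ with $s\ge0$ arises in this way, with equality, from $\sigma=\mu|_{\{s>0\}}$. □

These results concern global minimizers. Above the critical scale, an elementary estimate controls the lifting variables at local minimizers as well. Put

$$
\omega_h=\max_{a\in K_h}\frac{\|G_h(\cdot,a)\|_{L^r}}{G_h(a,a)}=\frac{\max_{t\in K}\|G(\cdot,t)\|_{L^r}+o(1)}{\gamma_h}.
$$

**Proposition 3.1.** *Let $F(x,\cdot)$ be $L$-Lipschitz on $L^r$ for every $x$, and let $(x,y,z,w)$ be a local minimizer of (1.2). If $q=1$ and $\rho>L\omega_h$, then $w=0$. If $q>1$ and $y^0$ is the unlifted lower-level solution at $x$, then*

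$$
\|y-y^0\|_\infty\le\|w\|_\infty\le\Big(\frac{L\omega_h}{q\rho}\Big)^{1/(q-1)} .
$$

*Proof.* By the least element property, changing $w(a)$ by $\varepsilon$ changes $y$ pointwise by at most $|\varepsilon|G_h(\cdot,a)/G_h(a,a)$. If $w(a)\ne0$, move it slightly toward zero. Local optimality gives $q\rho|w(a)|^{q-1}\le L\omega_h$. The bound on $y-y^0$ follows from the least element property and $A_h\mathbf 1\ge0$. □

Thus the quadratic lifting does not need $\rho\to\infty$ under mesh refinement. For any fixed $\rho>0$ its optimal values tend to $V^*$. For Lipschitz objectives, its local minimizers have a lower-level error of $O(1/\log(1/h))$ if $d=2$ and $O(h^{d-2})$ if $d\ge3$.

## 4. Exactness in the Limit

We call the limit penalty *exact* for $F$ if $\min J=V^*$ for some finite $\kappa>0$. On a fixed mesh, exactness is generally available only for $q=1$. In the limit the dividing exponent moves.

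**Definition 4.1.** *The free boundaries are uniformly regular if there is $\alpha>0$ such that, for every $x\in X$, the contact set $\Lambda_x=\{s_x=0\}$ has the following properties.*

1. *It lies in the interior of $K$ and is the closure of a nonempty smooth open set that satisfies the interior and exterior ball conditions with radius $\alpha$.*
2. *The measure $\mu_x$ has a density with values in $[\alpha,1/\alpha]$ on $\Lambda_x$.*
3. *$\alpha\operatorname{dist}(\cdot,\Lambda_x)^2\le s_x\le\alpha^{-1}\operatorname{dist}(\cdot,\Lambda_x)^2$ on $K$.*

For example, let $\Omega$ be the unit ball, let $K$ be a concentric ball of radius larger than $R>0$, and take $f=-1$ and $\psi=-\frac1d\int_R^1(\xi-R^d\xi^{1-d})\,d\xi$. The contact set is the ball of radius $R$, and all three conditions hold.

**Theorem 4.1.** *Let the free boundaries be uniformly regular.*

(a) *If $1\le q\le3/2$, there is a constant $C_0$ such that all $(x,\mu)$ with $s\ge0$ satisfy*

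$$
\|y-y_x\|_{L^1(\Omega)}\le C_0E_q(x,\mu).\tag{4.1}
$$

*Consequently, if $F(x,y)\ge F(x,y_x)-L\|y-y_x\|_{L^1}$ for all $x,y$ and $c_q\kappa>C_0L$, then the minimizers of $J$ are exactly the pairs $(x,\mu_x)$ with $F(x,y_x)=V^*$.*

(b) *If $q>3/2$, there is an admissible $F$, $1$-Lipschitz in $y\in L^1$, with $\min J<V^*$ for every finite $\kappa>0$.*

*Proof.* Write $\Lambda=\Lambda_x$, $U=\Omega\setminus\Lambda$, $E=E_q(x,\mu)$, and $v=y-y_x$. If $s\ge0$, then $v\ge0$ by (2.4). Let $\phi\in H_0^1(U)$ solve $-\Delta\phi=1$. It is smooth up to $\partial\Lambda$. Comparison with the radial solution on an annulus around an interior ball of $\Lambda$ gives

$$
0\le\phi\le C\operatorname{dist}(\cdot,\Lambda),\tag{4.2}
$$

with $C$ independent of $x$.

(a) For $q=1$, the bound (4.1) follows from (2.4) with $\sigma=\mu|_{\{s>0\}}$. Let $1<q\le3/2$ and $E<\infty$. If $\mu=0$, then $v=0$. Otherwise, by Lemma 2.4, we may assume that $\mu$ is a step measure with $s>0$. Then $v\in H_0^1(\Omega)\cap C^1(\Omega)$ is bounded, $-\Delta v=\mu-\mu_x$, and $v\le s$ on $K$ with equality on $\Lambda$.

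Test the equation with $(v+\varepsilon)^{q-1}-\varepsilon^{q-1}\le v^{q-1}$ and let $\varepsilon\to0$. This yields

$$
(q-1)\int_{\{v>0\}}v^{q-2}|\nabla v|^2\,dt+\alpha\int_\Lambda v^{q-1}\,dt\le E .\tag{4.3}
$$

Poincaré's inequality for $(v+\varepsilon)^{q/2}-\varepsilon^{q/2}$ then gives $\int_\Omega v^q\le CE$. As in the Modica–Mortola argument [14], we use

$$
|\nabla v|\le v^{q-2}|\nabla v|^2+v^{2-q}\qquad\text{on }\Lambda .
$$

Because $q\le3/2$, both exponents $1$ and $2-q$ lie in $[q-1,q]$. Hence $v$ and $v^{2-q}$ are at most $v^{q-1}+v^q$, and

$$
\int_\Lambda\big(v+|\nabla v|\big)\,dt\le CE .
$$

The trace inequality gives $\int_{\partial\Lambda}v\,dS\le CE$. Its constant is independent of $x$: the two ball conditions make the outer normal $1/\alpha$-Lipschitz, and one applies the divergence theorem to $v$ times a bounded Lipschitz extension of the normal.

By (4.2), the quadratic growth of $s_x$, and $q-1\le1/2$, we have $\phi\le Cs_x^{1/2}\le Cs_x^{q-1}\le Cs^{q-1}$ on $K\cap U$. Green's formula now gives

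$$
\int_Uv\,dt=\int_U\phi\,d\mu+\int_{\partial\Lambda}v\,|\nabla\phi|\,dS\le CE .
$$

This proves (4.1). The last assertion follows from $J(x,\mu)\ge F(x,y_x)+(c_q\kappa-C_0L)E$.

(b) Fix $x$. For small $\delta$, let $\sigma$ be the uniform probability measure on a ball in $K$ on which $\delta\le\operatorname{dist}(\cdot,\Lambda)\le2\delta$. Let $\mu$ be the sum of $\varepsilon\sigma$ and its reaction. By (2.4), $0\le v\le\varepsilon G\sigma$, so

$$
E\le\varepsilon\big(4\delta^2/\alpha+\varepsilon\|G\sigma\|_\infty\big)^{q-1}.
$$

In $U$ we have $-\Delta v\ge\varepsilon\sigma$ and $v\ge0$. Hence $v$ dominates the Green potential of $\varepsilon\sigma$ in $U$. By symmetry of that Green function and Hopf's lemma,

$$
\|v\|_{L^1}\ge\varepsilon\int\phi\,d\sigma\ge c\,\varepsilon\delta .
$$

Therefore $\limsup_{\varepsilon\to0}E/\|v\|_{L^1}\le C\delta^{2q-3}$, which tends to zero with $\delta$. Take

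$$
F(x',y)=\Big|1-\int_\Omega(y-y_x)\,dt\Big|+\mathbf 1_{\{x'\ne x\}} .
$$

Then $V^*=1$. For any finite $\kappa$, choosing first $\delta$ and then $\varepsilon$ small gives $J(x,\mu)=1-\|v\|_{L^1}+c_q\kappa E<1$. □

By convexity, the hypothesis on $F$ in part (a) holds for quadratic tracking of a bounded target.

## 5. Conclusion

For finite-difference obstacle problems in dimension $d\ge2$, we have identified the mesh limit of the lifting for every exponent $q\ge1$ and every scaling of the penalty parameter. The parameter has to be compared with the capacity of a node. At that scale the quadratic lifting becomes the complementarity penalty with weight $4\kappa$, and the $\ell_1$-lifting becomes a priced additional load.

The exponents $1<q\le3/2$ combine features of both choices. The penalty is continuously differentiable without the constraint $w\ge0$, so MPCC-LICQ is retained on every mesh. Its limit is exact for uniformly regular free boundaries and $L^1$-Lipschitz objectives. Our analysis is restricted to the Laplacian on uniform grids, and it makes no claim about the iteration counts of solvers.
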